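# A Sharp Link Threshold for the Hawkins–Hale Differentially Private Formation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the formation protocol of Hawkins and Hale, agents protect their trajectories by broadcasting noisy states, which causes a steady-state error. This paper asks how small that error can be made with $N$ agents, $m$ links and spectral gap $\rho$. The designer may use any undirected topology and any nonnegative weights that obey the protocol's step-size condition. We prove lower bounds for every such network and compare them with constructions.

Suppose that $\rho\to0$, $m/N\to\infty$ and $\rho N^2/m\to\theta\in(0,\infty)$, and measure the total error in units of the noise variance. For $\theta<1$, the least error is asymptotic to $\rho/(2-\theta)$ and is attained by linking all agents to a common set of hubs. For $\theta>1$, it is bounded away from zero, so it jumps by a factor of order $1/\rho$ at $m=\rho N^2$. It tends to $\theta/4$, the value for expanders, if and only if $\theta\ge4$. For $1<\theta<4$, we determine it within a factor of two. Up to a constant depending on the privacy parameters, the lower bounds extend to all state-independent additive privacy noise that is independent across agents.

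## I. Introduction

A team that holds a formation must keep exchanging positions, and these messages can expose the movements of its members. Differential privacy for trajectories [3] limits that exposure by perturbing every message. The perturbations enter the feedback loop, so the formation is never exact. The size of the error depends on the communication network, which a designer can often choose.

Hawkins and Hale [1] introduced a private formation protocol of this kind. They gave an upper bound on its steady-state error in terms of algebraic connectivity, compared four standard topologies, and left the balancing of topology against privacy for later work. Their impossibility theorem identifies when the upper bound exceeds a target, but it does not show that the error does. Their sequel [2] derives the exact error covariance and a finer upper bound, and uses that bound to co-design weights and privacy levels numerically. Neither paper determines what the best network can achieve.

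Much is known when each agent is driven by its own independent noise. That literature gives formulas in terms of Markov chains [4], convex weight design [5], and tradeoffs between sparsity and error [6], [7]. Random regular graphs are nearly optimal there [7]. Privacy noise is different because all neighbors of an agent receive the *same* sample. This correlation is omitted in [1] and included in [2]. Error formulas for such "emitter noise" also appear in [8], where they are used to rank the agents of a given network. Limits for private consensus such as [9] concern initial states. We know of no earlier lower bound for the protocol of [1] over all networks with a given link budget and convergence rate.

In this paper we prove such bounds. The rate must be prescribed, since a vanishing step size makes the steady-state error vanish. Let $J^*$ be the least total steady-state error, in units of the noise variance, over undirected networks with at most $m$ links, spectral gap at least $\rho$, nonnegative weights, and the step-size condition of [1]. When $\rho\to0$, $m/N\to\infty$ and $\rho N^2/m\to\theta\in(0,\infty)$, we obtain the following.

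| Range | Asymptotic value of $J^*$ | Networks |
|---|---|---|
| $\theta<1$ | $\rho/(2-\theta)$ | shared hubs are optimal, and essentially no other topology is |
| $1<\theta<4$ | positive, and determined within a factor of 2 | designs with hubs strictly beat expanders |
| $\theta\ge4$ | $\theta/4$ | expanders are optimal |

The first threshold has a simple explanation. If all agents listen to the same hubs, then the hubs' noise translates the formation without deforming it. Gap $\rho$ requires total weight about $\rho N$ on the hubs, and each hub can carry weight less than one. This design therefore needs $\rho N$ hubs and $\rho N^2$ links. We show that no other design gets around this count.

The remaining sections are arranged as follows. Section II collects background, Section III poses the design problem, and Section IV proves the bounds and gives the constructions. Section V turns them into design guidelines. Section VI examines their sensitivity to the noise law and the step-size condition. Section VII gives numerical examples, and Section VIII concludes.

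## II. Background and Preliminaries

This section fixes notation and records the tools used later.

### A. Graph Theory Background

A *network* on $N\ge3$ agents is a symmetric matrix $W$ with nonnegative entries and zero diagonal. A *link* is an unordered pair $\{i,j\}$ with $W_{ij}>0$. Agent $j$ has neighbor set $\mathcal N_j$, number of neighbors $n_j$, and weighted degree $d_j=\sum_iW_{ij}$. The Laplacian is $L=D-W$, where $D=\operatorname{diag}(d_j)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N$, and its pseudoinverse is $L^+$.

We write $\Pi=I-\mathbf 1\mathbf 1^T/N$, $\mathbf 1_S$ for the indicator vector of a set $S$, and $x_\pm=\max(\pm x,0)$. Testing $L$ on a coordinate vector gives Fiedler's bound [10] and its companion,

$$(1-1/N)\lambda_2\le d_j\le\lambda_N. \tag{1}$$

We also have $\lambda_N\le2\max_jd_j$. The first lemma is a case of Dirichlet's principle.

**Lemma 1.** If $\lambda_2>0$ and $g\perp\mathbf 1$, then for either choice of sign,

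$$g^TL^+g\ge\sum_i\frac{(g_i)_\pm^2}{d_i}.$$

*Proof.* Every vector $f$ satisfies $g^TL^+g\ge2g^Tf-f^TLf$. If the entries of $f$ have one sign, then $f^TLf\le f^TDf$. Take $f_i=\pm(g_i)_\pm/d_i$. ∎

The constructions use the following strengthening of the Marcus–Spielman–Srivastava theorem [12].

**Lemma 2 (Kyng, Luh and Song [11, Theorem 1.4]).** Let $\xi_e$ be finitely many independent, finitely supported real random variables, and let $u_e$ be real vectors. There are values $\hat\xi_e$ in the supports of the $\xi_e$ such that

$$\Big\|\sum_e(\hat\xi_e-\mathbb E\xi_e)u_eu_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^T)^2\Big\|^{1/2}.$$

We apply it through the usual reduction from spectral sparsification [13].

**Lemma 3 (Thinning).** Let $\Gamma$ be a connected unweighted graph with Laplacian $L_\Gamma$, and let $q\in(0,1]$. Some spanning subgraph $\Gamma'$ satisfies

$$(1-\eta)qL_\Gamma\preceq L_{\Gamma'}\preceq(1+\eta)qL_\Gamma,\qquad \eta=\sqrt{32/(q\lambda_2(L_\Gamma))}.$$

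In particular, thinning multiplies each degree, and the number of links, by a factor between $(1-\eta)q$ and $(1+\eta)q$.

*Proof.* For a link $e=\{i,j\}$, put $u_e=(L_\Gamma^+)^{1/2}(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$. Then $\sum_eu_eu_e^T=\Pi$ and $\|u_e\|^2\le2/\lambda_2(L_\Gamma)$. For Bernoulli variables of mean $q$, the bound in Lemma 2 is at most $4\sqrt{2q/\lambda_2(L_\Gamma)}=\eta q$. Keep the links with $\hat\xi_e=1$. ∎

A complete multipartite graph on $n$ vertices with largest part of size $n'$ has $\lambda_2(L_\Gamma)\ge n-n'$. These are the only graphs we thin.

### B. Differential Privacy Background

**Definition 1.** Fix $b>0$. Two trajectories are *adjacent* if their $\ell_2$ distance is at most $b$. A randomized map $M$ is *$(\epsilon,\delta)$-differentially private* if

$$\mathbb P[M(x)\in S]\le e^\epsilon\,\mathbb P[M(x')\in S]+\delta$$

for all adjacent $x,x'$ and all measurable $S$.

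Throughout, $\epsilon>0$ and $0<\delta<1/2$. Let $K_\delta$ be the upper $\delta$-quantile of the standard normal law.

**Lemma 4 (Gaussian mechanism [3]).** Adding i.i.d. centered Gaussian noise of variance $\sigma^2$ to a trajectory is $(\epsilon,\delta)$-differentially private if $\sigma\ge\kappa b$, where

$$\kappa=\frac{K_\delta+\sqrt{K_\delta^2+2\epsilon}}{2\epsilon}.$$

## III. Problem Formulation

We now recall the protocol, state the design problem, and express the error in a convenient form.

### A. Private Formation Control

Spatial coordinates decouple, so we treat one of them. Let $x_i(k)$ be the state of agent $i$ minus its nominal position in the formation, with $x(0)$ deterministic. Agent $j$ broadcasts $x_j(k)+v_j(k)$, where the $v_j(k)$ are independent centered Gaussians of variance $\sigma^2$. The protocol of [1], with step size $\gamma$ and symmetric weights $w_{ij}$, is

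$$x_i(k+1)=x_i(k)+\gamma\sum_jw_{ij}\big(x_j(k)+v_j(k)-x_i(k)\big).$$

We absorb the step size by setting $W_{ij}=\gamma w_{ij}$. The dynamics and the steady-state error are then

$$x(k+1)=(I-L)x(k)+Wv(k),\qquad e_{ss}=\limsup_{k\to\infty}\frac1N\,\mathbb E\|\Pi x(k)\|^2. \tag{2}$$

The step-size condition of [1] becomes $d_i<1$ for all $i$. For the mean error to contract by a factor $1-\rho$ per step, it is necessary that $\lambda_2\ge\rho$.

**Problem 1.** Given $N$, $m$ and $\rho>0$, call a network *admissible* if it has at most $m$ links, $\max_id_i<1$ and $\lambda_2\ge\rho$. Determine

$$J^*=\inf_{W\text{ admissible}}\frac{Ne_{ss}}{\sigma^2},$$

and identify networks that approach it. △

### B. Steady-State Error

Let $g_j$ be the $j$th column of $\Pi W$, so that $(g_j)_i=W_{ij}-d_j/N$. Define

$$T_j=g_j^TL^+g_j,\qquad T=\sum_jT_j,\qquad U=\sum_jg_j^T(2I-L)^{-1}g_j,\qquad J=\frac{T+U}{2}.$$

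The next lemma is the spectral form of the Lyapunov equation in [2].

**Lemma 5.** If $0<\lambda_2\le\lambda_N<2$, then $e_{ss}=\sigma^2J/N$. Scaling $W$ by a factor in $(0,1)$ does not increase $J$.

*Proof.* From (2),

$$\Pi x(k)=(I-L)^k\Pi x(0)+\sum_j\sum_{s<k}(I-L)^{k-1-s}g_j\,v_j(s). \tag{3}$$

The first term tends to zero. On an eigenspace with eigenvalue $\lambda\in(0,2)$, the squared component of $g_j$ is multiplied in the limit by

$$\sum_{s\ge0}(1-\lambda)^{2s}=\frac1{\lambda(2-\lambda)}=\frac12\Big(\frac1\lambda+\frac1{2-\lambda}\Big).$$

After scaling by $c$, the multiplier of the original squared component is $c/(\lambda(2-c\lambda))$, which increases with $c$. ∎

## IV. Limits of Differentially Private Formation Control

We first prove three lower bounds that hold for every $N$. We then sharpen the first one, construct networks, and combine the results.

### A. Lower Bounds for Every Network

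Put

$$r=(1-1/N)\rho,\qquad \mu=\frac{m}{rN^2},\qquad u_{ij}=NW_{ij},\qquad z_i=\frac r{d_i},\qquad y=\frac1N\sum_iz_i.$$

By (1), an admissible network has $r\le d_i<1$, so $z_i$ and $y$ lie in $(0,1]$. Lemma 1 gives

$$T_j\ge T_j^\pm:=\frac1{N^2}\sum_i\frac{(u_{ij}-d_j)_\pm^2}{d_i}. \tag{4}$$

**Theorem 1.** Every admissible network satisfies $2J\ge T$ and

- (a) $T\ge r(1-2m/N^2)$,
- (b) $T\ge1-(1+9r)\mu$,
- (c) $T\ge\alpha-(1+r)\mu\max\{\alpha+\alpha^2/4,\ \alpha^2/2\}$ for every $\alpha\ge0$.

*Proof.* Since $U\ge0$, we have $2J\ge T$.

*Part (a).* Consider the ordered pairs $(i,j)$ with $W_{ij}=0$, including those with $i=j$. This set is symmetric, and $d_j^2/d_i\ge2d_j-d_i$. Hence

$$T\ge\sum_jT_j^-\ge\frac1{N^2}\sum_{W_{ij}=0}\frac{d_j^2}{d_i}\ge\frac1{N^2}\sum_jd_j(N-n_j). \tag{5}$$

Now use $d_j\ge r$ and $\sum_jn_j\le2m$.

*Part (b).* We use the convex combination $T_j\ge(1-d_j)T_j^++d_jT_j^-$ and rewrite it as a sum over links. Let $t_i=z_i/y$. Then $t_i\ge z_i$, and the $t_i$ have mean one. Keeping only non-neighbors in $T_j^-$ and using $Nd_j=\sum_iu_{ij}$ gives

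$$rN^2d_jT_j^-\ge d_j^3\Big(Ny-\sum_{i\in\mathcal N_j}z_i\Big)=\sum_{i\in\mathcal N_j}z_i\Big(\frac{u_{ij}d_j^2}{t_i}-d_j^3\Big).$$

Since $\sum_jz_iu_{ij}=rN$ for every $i$, we also have

$$rN^2=\sum_j\sum_{i\in\mathcal N_j}z_iu_{ij}(2-t_i).$$

Set $\omega_{ij}=(2-t_i-d_j^2/t_i)_+$. The last two displays yield

$$rN^2(1-T)\le\sum_j\sum_{i\in\mathcal N_j}z_i\big[u_{ij}\omega_{ij}+d_j^3-(1-d_j)(u_{ij}-d_j)_+^2\big].$$

Maximizing over $u_{ij}$ bounds each summand by

$$B_{ij}=z_i\Big[d_j^3+d_j\omega_{ij}+\frac{\omega_{ij}^2}{4(1-d_j)}\Big].$$

Abbreviate $z=z_i$, $t=t_i$, $d=d_j$ and $\omega=\omega_{ij}$. We have $\omega\le2(1-d)$ by the AM–GM inequality, and

$$z\omega\le t\omega=\big(1-d^2-(1-t)^2\big)_+\le1-d^2.$$

The first inequality gives $B_{ij}\le z[d^3+(d+\frac12)\omega]$. We obtain three estimates.

1. Using $z\le1$ and $z\omega\le1-d^2$, we get $B_{ij}\le1-\frac12(1-d)^2\le1$.
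2. Using $\omega\le2(1-d)$ again, we get $B_{ij}\le z[1+d(1-d)^2]\le\frac{31}{27}z_i$.
3. Suppose $d\le1/7$. Since $z\omega^2\le t(2-t)_+^2\le32/27$, the definition of $B_{ij}$ gives $B_{ij}\le\frac1{343}+\frac17+\frac{28}{81}<\frac12$.

If both ends of a link have weighted degree at most $1/7$, then $B_{ij}+B_{ji}\le1$ by the third estimate. Otherwise, say $d_j>1/7$. Then $z_j<7r$, and the first two estimates give $B_{ij}+B_{ji}\le1+9r$. Summing over links gives $rN^2(1-T)\le(1+9r)m$.

*Part (c).* We have $\sum_{i,j}u_{ij}/d_i=N^2$ and

$$\alpha u_{ij}\le(u_{ij}-d_j)_+^2+\alpha d_j+\alpha^2/4.$$

Divide by $d_i$, sum over both orientations of every link, and use $T_j\ge T_j^+$. This gives

$$\alpha N^2\le N^2T+\sum_{\text{links }\{i,j\}}\varphi(d_i,d_j),$$

where

$$\varphi(d,d')=\alpha\Big(\frac d{d'}+\frac{d'}d\Big)+\frac{\alpha^2}4\Big(\frac1d+\frac1{d'}\Big).$$

The function $\varphi$ is convex in each variable, so its maximum on $[r,1]^2$ occurs at a corner. We have $\varphi(1,1)\le\varphi(r,r)$ and

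$$r\varphi(r,r)=(1-r)\frac{\alpha^2}2+2r\Big(\alpha+\frac{\alpha^2}4\Big),\qquad r\varphi(r,1)=(1+r^2)\alpha+(1+r)\frac{\alpha^2}4.$$

Both values are at most $(1+r)\max\{\alpha+\alpha^2/4,\alpha^2/2\}$. ∎

### B. Small Error Forces Shared Hubs

All asymptotic statements concern sequences of parameters with $N\to\infty$ and

$$\rho\to0,\qquad \frac mN\to\infty,\qquad \frac{2m}{N^2}\to p\in[0,1),\qquad \theta_N:=\frac{\rho N^2}m\to\theta\in[0,\infty]. \tag{A}$$

We write $A\sim B$ for $A/B\to1$. Under (A), $\mu\sim1/\theta_N$. If $\theta>0$, then $p=0$ and $\rho N\to\infty$.

**Lemma 6.** Assume (A) with $0<\theta<1$. Every sequence of admissible networks satisfies

$$J\ge(1-o(1))\frac\rho{2-\theta}.$$

If $J\sim\rho/(2-\theta)$, then there is a set of $(1+o(1))m/N$ agents, each with $(1-o(1))N$ neighbors, that meets all but $o(m)$ links.

*Proof.* By passing to subsequences, we may assume $J=O(\rho)$. Then $T=O(\rho)$.

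*Step 1: $y$ is bounded below.* Since $m=o(N^2)$, at least $N/2$ agents have $n_i\le N/2$. By (5), their weighted degrees sum to at most $2NT$. Cauchy–Schwarz gives $y\ge r/(8T)$, which is bounded away from zero.

*Step 2: almost all agents rely on hubs.* Define

$$Z_j=\sum_{i\in\mathcal N_j}z_i,\qquad P_j=\sum_i\frac{W_{ij}}{d_i}.$$

Then $\sum_jZ_j\le2m$ and $\sum_iz_iW_{ij}=rP_j$. A weighted sum of squared deviations is smallest about the weighted mean. Together with (4) and Cauchy–Schwarz, this gives

$$2rT_j\ge\sum_iz_i\Big(W_{ij}-\frac{d_j}N\Big)^2\ge\sum_iz_iW_{ij}^2-\frac{r^2P_j^2}{Ny}\ge r^2P_j^2\Big(\frac1{Z_j}-\frac1{Ny}\Big).$$

Put $\eta=\rho^{1/4}$ and $H=\{j:Z_j>(1-\eta)Ny\}$. For $j\notin H$, the last expression is at least $\eta r^2P_j^2/Z_j$. Summing and applying Cauchy–Schwarz again gives

$$\Big(\frac1N\sum_{j\notin H}P_j\Big)^2\le\frac{4\mu T}\eta=o(\eta^2).$$

Let $a_i=\sum_{j\in H}W_{ij}/d_i\in[0,1]$. Then $\sum_i(1-a_i)=\sum_{j\notin H}P_j=o(\eta N)$. Hence all but $o(N)$ agents have $a_i\ge1-\eta$.

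*Step 3: there are few hubs.* Since $n_j\ge Z_j$,

$$(1-\eta)Ny|H|\le\sum_{j\in H}n_j\le\min\{2m,\ m+|H|^2\}.$$

The first bound and Step 1 give $|H|=O(m/N)$. Thus $|H|=o(N)$ and $|H|^2=o(m)$. The second bound now shows that

$$\beta:=|H|Ny/m\le1+o(1).$$

*Step 4: the contribution of $U$.* Let $S=\{i\notin H:a_i\ge1-\eta\}$, so that $|S|\sim N$. By Cauchy–Schwarz,

$$\Lambda:=\sum_{i\in S}d_i\ge\frac{r|S|^2}{Ny}\sim\frac{\rho N}y.$$

The total weight leaving $H$ is $\mathbf 1_H^TL\mathbf 1_H\ge(1-\eta)\Lambda$. Therefore

$$0<\mathbf 1_H^T(2I-L)\mathbf 1_H\le\frac m{Ny}\big(2\beta-\theta+o(1)\big).$$

Uniformly over $i\in S$, we have $g_i^T\mathbf 1_H=d_i(a_i-|H|/N)\ge(1-o(1))d_i$. Also $\sum_{i\in S}d_i^2\ge\Lambda^2/N$. Cauchy–Schwarz for the form $2I-L$ now gives

$$U\ge\frac{\sum_{i\in S}(g_i^T\mathbf 1_H)^2}{\mathbf 1_H^T(2I-L)\mathbf 1_H}\ge\frac{(1-o(1))\rho\theta}{y\,(2\beta-\theta+o(1))}. \tag{6}$$

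Since $y\le1$ and $\beta\le1+o(1)$, this is at least $(1-o(1))\rho\theta/(2-\theta)$. Theorem 1(a) gives $T\ge(1-o(1))\rho$. Adding the two proves the lower bound.

If $J\sim\rho/(2-\theta)$, then (6) forces $y\to1$ and $\beta\to1$. So $|H|\sim m/N$, and each member of $H$ has $(1-o(1))N$ neighbors. Since $|H|^2=o(m)$, the set $H$ meets $(1-o(1))m$ distinct links. ∎

### C. Constructions

The *complete split graph* with $h$ hubs contains exactly the links that have at least one end at a hub. Its other agents are called leaves. For $h=1$ it is the star.

**Lemma 7.** Let $1\le h\le N-2$ and $\rho N<2h$. Give each link of the complete split graph weight $\rho/h$. Then $\lambda_2=\rho$, $\lambda_N=\rho N/h$, $\max_id_i=\rho(N-1)/h$, and

$$J=\frac{\rho}{2-\rho N/h}\cdot\frac{(N-h)^2+N-1}{N^2}.$$

*Proof.* Write $w=\rho/h$. The Laplacian acts as $wh$ on zero-sum vectors supported on the leaves. It acts as $wN$ on zero-sum vectors that are constant on the leaves. Every $g_j$ is of the second kind. We have $\|g_j\|^2=w^2h(N-h)/N$ for a leaf and $\|g_j\|^2=w^2(N-1)/N$ for a hub. Sum these values and divide by $wN(2-wN)$. ∎

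Thus the privacy noise never excites the slow modes of this network. The next lemma covers smaller budgets.

**Lemma 8.** Assume (A) with $\theta>0$.

- (a) There are admissible networks with $\lambda_N/\lambda_2\to1$ and $J\le(1+o(1))\theta_N/4$.
- (b) If $1\le\theta<\infty$, then $\limsup J^*\le(\theta-1)/2$.
- (c) If $\theta<\infty$, $\ell\ge2$ is an integer and $0<a<\min\{1/\ell,\ell/\theta\}$, then

$$\limsup 2J^*\le F_\ell(a):=\frac{\theta(1-a)^2}{2(1-a\theta/\ell)}+\frac{a(\ell-1)^2}{\ell(1-a)}.$$

*Proof.* It suffices to attain these bounds with at most $(1+o(1))m$ links, $\lambda_2\ge(1-o(1))\rho$ and $\lambda_N\le1+o(1)$. Indeed, fix $\zeta>0$. Apply such a construction with budget $\lfloor(1-\zeta)m\rfloor$ and gap $(1+\zeta)^2\rho$, and divide its weights by $1+\zeta$. The result is eventually admissible by (1), and the division does not increase $J$. The bounds are continuous in the parameters, so we may let $\zeta\to0$ sufficiently slowly.

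*Part (a): expanders.* Thin the complete graph with $q=m/\binom N2$, and give each retained link weight $\rho/(qN)$. Since $qN\to\infty$, Lemma 3 shows that $\lambda_2\sim\lambda_N\sim\rho$. Moreover,

$$\|W\|_F^2\sim\frac{2m\rho^2}{(qN)^2}\sim\frac{\rho\theta_N}2.$$

Hence $J\le(1+o(1))\|W\|_F^2/(2\rho)\sim\theta_N/4$.

*Part (b): partly shared hubs.* Let $\Gamma$ be complete bipartite, with $h=\lceil\rho N\rceil$ hubs and $n=N-h$ leaves. Thin it with $q=\min\{1,m/(hn)\}\to1/\theta$, and use weight $w=1/(qN)$. Since $qh\to\infty$, the quadratic form of $L$ is within a factor $1+o(1)$ of that of $L_0=L_\Gamma/N$.

The matrix $L_0$ acts as $h/N\sim\rho$ on zero-sum vectors supported on the leaves. Its other nonzero eigenvalues are $n/N$ and $1$. We have $\|W\|_F^2=O(m/N^2)=O(\rho)$, so $U=O(\rho)$.

For a leaf $j$, the vector $g_j$ is constant on the leaves. Hence

$$T_j\le(1+o(1))g_j^TL_0^+g_j\le(1+o(1))\|g_j\|^2,$$

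and the leaves contribute $O(\rho)$ to $T$. Uniformly over hubs $j$, we have $d_j\to1$ and

$$\|g_j\|^2=wd_j-d_j^2/N=(\theta-1+o(1))/N.$$

Using $T_j\le\|g_j\|^2/\lambda_2$, the hubs contribute at most $\theta-1+o(1)$.

*Part (c): hubs and peers.* Take disjoint hub classes $H_1,\dots,H_\ell$, each of size $h=\lceil a\rho N/\ell\rceil$. Split the other agents as evenly as possible into leaf classes $S_1,\dots,S_\ell$. Define a template network, with Laplacian $L_0$, by two rules.

- Every hub in $H_s$ is linked to every leaf in $S_s$, with weight $\ell/N$.
- Leaves in different classes are joined by *peer links* of weight $\nu/N$, where $\nu=\rho\ell(1-a)/(\ell-1)\ge\rho$.

Hubs have weighted degree $1+o(1)$, and leaves have weighted degree $(1+o(1))\rho$. A zero-sum vector supported on one class is an eigenvector of $L_0$, with the degree of that class as its eigenvalue. The orthogonal complement of these vectors consists of the vectors that are constant on each class, and it is invariant under $L_0$.

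Let such a vector $f$ equal $\phi_s$ on $S_s$ and $\psi_s$ on $H_s$. Shift it to have mean zero on the leaves. Then

$$f^TL_0f\ge(1-o(1))\Big[\nu\sum_s|S_s|\phi_s^2+h\sum_s(\psi_s-\phi_s)^2\Big],$$

$$\|\Pi f\|^2\le\sum_s(|S_s|+2h)\phi_s^2+2h\sum_s(\psi_s-\phi_s)^2.$$

Since $h=o(N)$ and $\nu\to0$, the nonzero eigenvalues on this subspace are at least $(1-o(1))\nu$. Thus $\lambda_2(L_0)\ge(1-o(1))\rho$. The hub and peer parts of $L_0$ have norms $1+o(1)$ and $O(\rho)$, so $\lambda_N(L_0)\le1+o(1)$.

There are $(1+o(1))a\theta m/\ell$ hub links, and we keep them all. Thin the peer links to $(1+o(1))m'$ links, where $m'=(1-a\theta/\ell)m$, and divide their weights by the thinning rate. The new peer weight is $w\sim(1-a)\rho N/(2m')$. Since $m'/N\to\infty$, Lemma 3 shows that the form of $L$ is within a factor $1+o(1)$ of that of $L_0$. Again $\|W\|_F^2=O(\rho)$, so $U=O(\rho)$.

For a hub $j\in H_s$, the vector $g_j=(\ell/N)\Pi\mathbf 1_{S_s}$ is constant on classes, and $\|g_j\|^2\sim(\ell-1)/N$. The hubs therefore contribute to $T$ at most

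$$(1+o(1))\frac{\ell h(\ell-1)}{N\nu}\to\frac{a(\ell-1)^2}{\ell(1-a)}.$$

For a leaf $j\in S_s$, write $g_j=g_j'+g_j''$, where $g_j''=(\ell/N)\Pi\mathbf 1_{H_s}$ and $g_j'$ comes from the peer links. Then

$$\sum_j(g_j')^TL^+g_j'\le(1+o(1))\frac{2m'w^2}\rho\to\frac{\theta(1-a)^2}{2(1-a\theta/\ell)}.$$

For the remaining part, use the identity

$$\mathbf 1_{H_s}=\frac N{\ell|S_s|}L\mathbf 1_{H_s}+\frac h{|S_s|}\mathbf 1_{S_s}.$$

The form $L^+$ takes the value $O(h)$ on the first summand and $O(h^2/(N\rho))=O(h)$ on the second. Hence $\sum_j(g_j'')^TL^+g_j''=O(h/N)=O(\rho)$. By Cauchy–Schwarz, the cross terms also tend to zero. Thus $T\le F_\ell(a)+o(1)$. ∎

### D. Solving Problem 1

We can now state the main result.

**Theorem 2.** Assume (A).

(i) If $\theta<1$, then

$$J^*\sim\frac{\rho(1-p)}{2-\theta},$$

and complete split graphs with equal weights attain this value asymptotically.

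(ii) If $1\le\theta<4$, then

$$\underline J(\theta)\le\liminf J^*\le\limsup J^*\le\frac{\theta-1}2\qquad\text{and}\qquad\limsup J^*<\frac\theta4,$$

where

$$\underline J(\theta)=\begin{cases}(\theta-1)/(2\theta),&1\le\theta\le2,\\ (\theta-1)^2/(2\theta),&2\le\theta\le3,\\ 2-4/\theta,&3\le\theta<4.\end{cases}$$

(iii) If $4\le\theta\le\infty$, then $J^*\sim\theta_N/4$.

*Proof.* (i) The lower bound is Theorem 1(a) when $\theta=0$, and Lemma 6 otherwise. For the upper bound, take the largest $h$ with $\binom N2-\binom{N-h}2\le m$. At most $N=o(m)$ links of the budget are unused, so $(1-h/N)^2\to1-p$. If $p=0$, then $h\sim m/N$ and $\rho N/h\to\theta$. If $p>0$, then $\rho N/h\to0=\theta$. The network of Lemma 7 is therefore eventually admissible and has the stated error.

(ii) The three lower bounds follow, in order, from Theorem 1(b), Theorem 1(c) with $\alpha=2(\theta-1)$, and Theorem 1(c) with $\alpha=4$. Lemma 8(b) gives the upper bound $(\theta-1)/2$, which is less than $\theta/4$ when $\theta<2$.

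For $2\le\theta<4$ we use Lemma 8(c). We have $F_\ell(0)=\theta/2$ and

$$F_\ell'(0)=\frac{\theta^2}{2\ell}-\theta+\frac{(\ell-1)^2}\ell.$$

At $\theta=2$ this gives $F_2'(0)=-1/2$. For $2<\theta<4$ it gives

$$F_3'(0)=\frac{(\theta-2)(\theta-4)}6<0.$$

In both cases, a small $a>0$ yields $\limsup J^*<\theta/4$.

(iii) Apply Theorem 1(c) with $\alpha=\max\{4,\theta_N\}\sim\theta_N$, and then Lemma 8(a). ∎

**Remark 1.** The exact constant for $1<\theta<4$ is not determined here. The ratio of $\min\{(\theta-1)/2,\theta/4\}$ to $\underline J(\theta)$ is at most $2$ on this interval, and it tends to $1$ at both ends.

## V. Network Design Guidelines

We now translate these results into privacy levels and compare them with the earlier bounds.

**Corollary 1 (Impossibility for all networks).** Calibrate the noise by $\sigma=\kappa b$, as in [1], and fix a target $e_R>0$. An admissible network has $e_{ss}\le e_R$ if and only if

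$$\epsilon\ge K_\delta\,b\sqrt{\frac J{Ne_R}}+\frac{b^2J}{2Ne_R}. \tag{7}$$

In particular, if (7) fails when $J$ is replaced by any positive lower bound on $J$ from Theorem 1, then no admissible network meets the target.

*Proof.* The definition of $\kappa$ is equivalent to $\epsilon=K_\delta/\kappa+1/(2\kappa^2)$. By Lemma 5, the target is met exactly when $1/\kappa\ge b\sqrt{J/(Ne_R)}$. ∎

Call a sequence of networks an *expander sequence* if $\lambda_N/\lambda_2\to1$. With equal noise variances and no process noise, the bound used for co-design in [2, Theorem 2] is $\sigma^2\hat J/N$, where

$$\hat J=\frac{\|\Pi W\|_F^2}{\lambda_2(2-\lambda_2)}.$$

**Corollary 2 (Expanders and the co-design bound).** Assume (A) with $\theta>0$. Some admissible expander sequence has $J\sim J^*$ if and only if $\theta\ge4$. Every admissible sequence has $\hat J\ge(1-o(1))\theta_N/4$.

*Proof.* By Cauchy–Schwarz and (1),

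$$\|\Pi W\|_F^2\ge\sum_jd_j^2\Big(\frac1{n_j}-\frac1N\Big)\ge\Big(1-\frac1N\Big)^2\lambda_2^2\Big(\frac{N^2}{2m}-1\Big).$$

This proves the claim about $\hat J$. Since $J\ge\|\Pi W\|_F^2/(2\lambda_N)$, it also shows that admissible expander sequences have $J\ge(1-o(1))\theta_N/4$. Compare with Lemma 8(a) and Theorem 2. ∎

For $0<\theta<1$, even the global minimum of $\hat J$ therefore exceeds $J^*$ by a factor of order at least $1/\rho$.

**Remark 2.** In our notation, the expression in [1, Theorem 1] for bounding $J$ is $\gamma^2(N-1)^2/(\lambda_2(2-\lambda_2))$. As a worst-case bound, it cannot be lowered uniformly by more than a factor $4+o(1)$.

To see this, join two cliques of size $N/2$ by a perfect matching, with $w_{ij}=1$ and $\gamma<2/N$. The vector equal to $1$ on one clique and $-1$ on the other has $L$-eigenvalue $\lambda_2=2\gamma$ and $W$-eigenvalue $\gamma(N/2-2)$. Hence

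$$J\ge\frac{\gamma^2(N/2-2)^2}{\lambda_2(2-\lambda_2)}.$$

## VI. Sensitivity Results

A designer might try to remove the jump by changing the noise or by taking larger steps. We show that it survives both changes.

**Theorem 3.** Let the noise sequences $v_1,\dots,v_N$ in (2) be mutually independent, have finite variances, and be generated without reference to the states. They may be non-Gaussian and correlated in time. Suppose that each map $x_j\mapsto x_j+v_j$ is $(\epsilon,\delta)$-differentially private. Then every admissible network satisfies

$$e_{ss}\ge\frac{\sigma_0^2J}N,\qquad\text{where}\quad\sigma_0^2=\frac{b^2}{12}\Big(\frac1{\tau^2}-1\Big),\quad\tau=\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}<1.$$

*Proof.* Let $c$ be a finitely supported sequence of unit $\ell_2$ norm, and put $\xi=\sum_kc(k)v_j(k)$. The trajectories $0$ and $bc$ are adjacent. For $A=\mathbb P[\xi\le s]$ and $A'=\mathbb P[\xi\le s-b]$, privacy gives

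$$A\le e^\epsilon A'+\delta,\qquad1-A'\le e^\epsilon(1-A)+\delta.$$

Adding these yields $A-A'\le\tau$.

Add to $\xi$ an independent variable that is uniform on $[0,b]$. The sum has density at most $\tau/b$. Among such densities a uniform one has the least variance, namely $b^2/(12\tau^2)$. Thus $\operatorname{Var}\xi\ge\sigma_0^2$.

Apply this to each agent's contribution to each coordinate of (3). Independence across agents gives

$$\mathbb E\|\Pi x(k)\|^2\ge\sigma_0^2\sum_j\sum_{s<k}\|(I-L)^sg_j\|^2,$$

and the right side tends to $\sigma_0^2J$. ∎

**Corollary 3 (Larger steps).** Assume (A), and replace the condition $\max_id_i<1$ in Problem 1 by the stability condition $\lambda_N<2$. The infimum of $J$ is then $O(\rho)$ for $\theta<2$, and at least $1-2/\theta-o(1)$ for $\theta>2$.

*Proof.* For $\theta<2$, use Lemma 7 with $h$ chosen as in the proof of Theorem 2(i). For the lower bound, (1) shows that $W/2$ is admissible with gap $\rho/2$. Since $T$ is homogeneous of degree one in $W$, Theorem 1(b) gives

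$$J(W)\ge T(W/2)\ge1-(2+9r)\mu.\qquad∎$$

## VII. Numerical Results

The jump is visible at finite sizes. Table I evaluates the non-asymptotic bounds for $N=10^4$ and $\rho=10^{-3}$, where $\rho N^2=10^5$.

| Links $m$ | Bound on $J^*$ | Source |
|---|---|---|
| $20{,}000$ | $\ge1.24$ | Theorem 1(c), $\alpha=5$ |
| $90{,}000$ | $\ge0.045$ | Theorem 1(b) |
| $99{,}945$ | $\le0.001$ | Lemma 7, $h=10$ |
| $5{,}000{,}000$ | $\ge0.00044$ | Theorem 1(a) |

*Table I. Bounds on the least total error on both sides of the threshold.*

Relative to the ten-hub network, a budget about $10\%$ smaller multiplies the error by at least $45$, however the links are rearranged and reweighted. A budget fifty times larger divides the error by less than $2.3$.

Next consider the star in [1, Table I], with $N=10^4$, $\gamma=10^{-4}$, unit weights, $b=5$, $\delta=0.01$ and $e_R=100$. That table requires $\epsilon\ge0.8849$. Lemma 7 and (7) show that $\epsilon=1.2\times10^{-4}$ suffices. Under the same calibration and at the same gap, Theorem 1(a) shows that every admissible network with at most five million links needs $\epsilon>7.7\times10^{-5}$.

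## VIII. Conclusions

We have bounded what the choice of network can achieve for the private formation protocol of [1]. For small spectral gap and large average degree, the least error jumps by a factor of order $1/\rho$ at $\rho N^2$ links. Shared hubs are asymptotically optimal above that budget. Expanders become asymptotically optimal once the budget falls to one quarter of it.

The exact constant between the two thresholds remains open, as do sharp constants at bounded average degree. The lower bounds do not cover directed weights, signed weights or controllers with memory.
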